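# Multi-robot Gaussian estimation and coverage with radial kernels: Almost sure convergence, order-optimal in the number of estimation moves

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we study how fast $N$ robots learn an unknown sensory field under the randomized estimation and coverage strategy of Todescato, Carron, Carli, Pillonetto and Schenato (2017), who proved convergence in probability without a rate. The field is centered Gaussian, has continuous paths on a compact convex planar region, and is observed in Gaussian noise. Its kernel is a known, nonconstant, continuous radial covariance on the plane. We prove that the server-based estimate converges uniformly with probability one, for every positive nondecreasing switching function. Eventually its sup-norm error is at most $C\sqrt N$ times the least expected error of any adaptive strategy that takes as many samples as the team has made estimation moves. The constant $C$ is absolute, and a one-line change of the algorithm removes the factor $\sqrt N$. The proof determines this least error up to absolute constants for large sample sizes, with no further condition on the spectrum. The $C\sqrt N$ bound extends to a gossip architecture in which samples are forwarded with bounded delay. Finally, we compute the rates for Matérn and Gaussian kernels.

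## 1. Introduction

A team of robots monitoring a region should spend most of its time where events are likely. When the event density is unknown, the robots must sometimes leave their posts to measure it. Each such trip degrades coverage, so one wants the most accurate map that a given number of trips allows.

For a known density, coverage is classically obtained from centroidal Voronoi partitions, computed by Lloyd-type iterations (Cortés et al., 2004) or by gossip (Bullo et al., 2012). For an unknown density, Todescato et al. (2017) let each robot choose at random between its estimated centroid and the point of largest posterior variance in its region. Their main result, Proposition 2 of that paper, states that for radial kernels the estimate converges in probability in the sup-norm. Later work bounds coverage regret for other strategies (Benevento et al., 2020; Wei et al., 2021, 2026).

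Maximum-variance sampling is usually analyzed through the information gain $\gamma_n$ (Srinivas et al., 2012). After $n$ steps the variance is $O(\gamma_n/n)$ (Wei et al., 2021; Iwazaki & Takeno, 2025). For estimates of $\gamma_n$, see Vakili et al. (2021), Iwazaki (2026) and Janz et al. (2026). A second line of research compares greedy or optimal designs with Kolmogorov widths (Binev et al., 2011; Santin et al., 2018; Neumayer et al., 2026; Neumayer & Ullrich, 2026). Both approaches control the largest pointwise variance, whereas we need the largest realized error.

For the latter, bounds are known in noise-free kriging (Wang et al., 2020; Tuo & Wang, 2020) and in noisy regression under smoothness assumptions (Yang et al., 2017; Lederer et al., 2021). The preprint *Posterior-Width UCB* (2026) bounds the supremum of the standardized posterior error, sharply in the worst case over designs. To prove that a strategy is optimal, one needs instead a lower bound valid for every design.

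Our contribution is twofold. First, for every nonconstant radial covariance on the plane with continuous sample paths, we determine up to absolute constants the least expected uniform error attainable from $n$ noisy samples, for large $n$. The spectrum may be singular or decay irregularly. Second, we show that the unmodified server-based algorithm attains this error almost surely, up to a factor $C\sqrt N$, where $n$ counts its estimation moves. To our knowledge neither statement was known for this class of kernels. The key step is an entropy bound, resting on rotation invariance, which limits what any design can learn about the high frequencies of the field.

Section 2 collects the tools, and Section 3 defines and evaluates the benchmark. Section 4 contains the main result, Section 5 treats gossip, and Section 6 gives examples. Section 7 concludes. The proofs are in the Appendix.

## 2. Preliminaries

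Throughout, $\mathcal X\subset\mathbb R^2$ is compact and convex, has diameter $b$, and contains the origin in its interior. The sup-norm on $\mathcal X$ is $\|\cdot\|_\infty$. The letters $c,C$ denote positive absolute constants. The constants $c',C'$, those implied by $\asymp$ and $\lesssim$, and the meaning of "large $n$" may depend on the model.

### 2.1. Voronoi partitions and coverage

The Lloyd iteration alternates between forming the Voronoi cells of $N$ points and replacing each point by the weighted centroid of its cell. A Gaussian estimate can change sign, so using it as a weight requires some convention, such as clipping. We only use that the regions are compact with union $\mathcal X$ and that the coverage targets lie in $\mathcal X$. Any convention with these properties is allowed.

### 2.2. Nonparametric estimation

The following is assumed in all statements.

**Standing assumption.** The field $\mu$ is centered Gaussian with continuous paths on $\mathcal X$. Its known kernel $K(x,x')=h(\|x-x'\|)$ is continuous, nonconstant and positive semidefinite on $\mathbb R^2$, with $h(0)=\lambda$. A measurement at $x$ returns $\mu(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known.

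Path continuity is necessary for uniform convergence, because the estimates are continuous. We do not require $h$ to be monotone.

By Bochner's theorem there is a rotation-invariant measure $\rho$ of mass $\lambda$, not concentrated at $0$, such that
$$K(x,x')=\int\cos\langle\omega,x-x'\rangle\,\rho(d\omega),\qquad h(t)=\int J_0(\|\omega\|t)\,\rho(d\omega).$$
Here $J_j$ is the Bessel function of order $j$. Regard $\mathcal H=L^2(\rho;\mathbb C)$ as a real Hilbert space and put $\varphi(x)=e^{\mathrm i\langle\cdot,x\rangle}$. Then $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$.

A *design* is a finite list of locations $z_1,\dots,z_n\in\mathcal X$. Given the measurements, $\mu$ is Gaussian with the usual regression mean $\hat\mu$ and with covariance $\langle\varphi(x),S\varphi(x')\rangle$, where
$$S=\Big(I+\sigma^{-2}\sum_{j}\varphi(z_j)\otimes\varphi(z_j)\Big)^{-1}.\tag{1}$$
This also holds for *sequential* designs, in which each location depends measurably on earlier data and on independent randomization (Bect et al., 2019). The posterior variance is $V(x)=\|S^{1/2}\varphi(x)\|^2$.

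Suppose that $V\le M$ on $\mathcal X$ and that $q$ points are added. The new operator is $S^{1/2}(I+A)^{-1}S^{1/2}$ with $A\succeq0$ and $\|A\|\le qM/\sigma^2$. Hence the new variance satisfies
$$V_{\rm new}\le V\le(1+qM/\sigma^2)\,V_{\rm new}.\tag{2}$$

### 2.3. Gaussian suprema

For continuous $f:\mathcal X\to\mathcal H$, let $G_f$ be a separable centered Gaussian field with covariance $\langle f(x),f(x')\rangle$, and put $w(f)=\mathbb E\|G_f\|_\infty$. Let $\mathsf N(f,t)$ be the least number of balls of radius $t$ covering $f(\mathcal X)$, and let $v\ge\sup\|f\|$. We use the following standard facts (Ledoux & Talagrand, 1991).

- **Comparison.** The functional $w$ is subadditive, and it is monotone in the positive semidefinite order of covariances.
- **Dudley.** $w(f)\le Cv+C\int_0^v\sqrt{\log\mathsf N(f,t)}\,dt$.
- **Sudakov.** If $f(\mathcal X)$ contains $q$ points at mutual distances at least $t$, then $w(f)\ge ct\sqrt{\log q}$.
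- **Concentration.** $\mathbb P[\|G_f\|_\infty>w(f)+t]\le e^{-t^2/(2v^2)}$ for $t>0$.

## 3. Problem formulation

Each of $N$ robots takes one measurement per round and can then move to any point of $\mathcal X$. We compare the team with the benchmark
$$\mathrm{opt}(n)=\inf\mathbb E\|\tilde\mu-\mu\|_\infty,$$
where the infimum runs over all sequential designs with $n$ measurements and all estimators $\tilde\mu$.

A symmetric random function $G$ satisfies $\mathbb E\|G+g\|_\infty\ge\mathbb E\|G\|_\infty$ for every fixed $g$. Conditioning on the data therefore gives
$$\mathrm{opt}(n)=\inf_{z_1,\dots,z_n}w(S^{1/2}\varphi).\tag{3}$$
This is positive by (2). It also tends to zero. Indeed, sampling each point of a countable dense set infinitely often determines $\mu$, so the martingale convergence theorem in $C(\mathcal X)$ applies.

**Definition 1 (Resolution of $n$ samples).** For integers $r\ge0$ and $n\ge1$, let
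$$\delta_r=\inf_{\dim U\le r}\ \max_{x\in\mathcal X}\operatorname{dist}(\varphi(x),U)^2,\qquad \Phi(n)=\min_{r\ge0}\Big(\frac{\sigma^2r}{n}+\delta_r\Big),\qquad \Delta(n)=\frac{n\Phi(n)}{\sigma^2},$$
where $U$ ranges over subspaces of $\mathcal H$. Let $R(n)$ be the least $R\ge0$ with $\rho(\|\omega\|>R)\le4\Phi(n)$, and set
$$\varphi^+=\varphi\,\mathbf 1_{\{\|\omega\|>R(n)\}},\qquad \psi(n)=\sqrt{\Phi(n)\log(2+\Delta(n))}+w(\varphi^+).$$

The numbers $\delta_r$ are squared Kolmogorov widths, and they tend to zero by compactness. Thus $0<\Phi\le\lambda$, $\Phi$ decreases to zero, and $n\Phi(n)$ is nondecreasing. A minimizing $r$ satisfies
$$r\le\Delta(n),\qquad \delta_r\le\Phi(n).\tag{4}$$
One can read $\Phi(n)$ as the attainable variance and $\Delta(n)$ as the number of resolved degrees of freedom. The second term of $\psi(n)$ is the expected size of the unresolved frequencies.

**Proposition 2 (Optimal uniform error).** *There are absolute constants $c,C$ such that the following hold for all $n\ge n_0(K,\mathcal X,\sigma)$.*

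*(a) Every design with $n$ points has posterior expected sup-norm error at least $c\psi(n)$. This remains true if the exact values of $\mu$ at up to $\Delta(n)/12$ further points are revealed.*

*(b) For $a\ge1$, every design of any size with $\max V\le a\Phi(n)$ has posterior expected sup-norm error at most $C\sqrt a\,\psi(n)$.*

*(c) $c\psi(n)\le\mathrm{opt}(n)\le C\psi(n)$.*

Since $\Delta(n)\to\infty$ (Lemma A.1), part (a) shows that unlimited free measurements at finitely many fixed stations do not improve the order of the benchmark.

## 4. Server-based algorithm

Let $F:(0,\lambda]\to(0,1]$ be nondecreasing. The server-based (SB) algorithm of Todescato et al. (2017) has the following form.

**Algorithm 1 (SB), round $k\ge1$.**

1. Each robot measures the field at its position. The server adds the samples to its data set $I_k$ and computes $\hat\mu_k$, $V_k$ and $M_k=\max_{\mathcal X}V_k$.
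2. The server selects compact regions $P_{i,k}$ with union $\mathcal X$ and coverage targets $c_{i,k}\in\mathcal X$.
3. It computes $M_{i,k}=\max_{P_{i,k}}V_k$ and $p_{i,k}=F(M_{i,k})$. Both are set to $0$ if the region is empty.
4. With probability $p_{i,k}$, robot $i$ makes an *estimation move* to a maximizer of $V_k$ on $P_{i,k}$. Otherwise it moves to $c_{i,k}$.

In the original algorithm, step 2 is a Lloyd step for $\hat\mu_k$. Here step 2 and the breaking of ties may be any measurable functions of the history. The *gated* variant differs only in setting $p_{i,k}=0$ when $M_{i,k}<M_k/2$.

Let $E_k$ be the total number of estimation moves made before round $k$. Define also the deterministic sequence
$$\bar n_k=\max\{n\ge1:\ n\le kF(\Phi(n))\},$$
which is well defined for large $k$ and tends to infinity.

**Proposition 3 (Optimal convergence of SB estimate).** *There is an absolute constant $C$ such that, under the standing assumption and for every $N$ and $F$ as above, the SB algorithm satisfies the following with probability one.*

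*(i) $\|\hat\mu_k-\mu\|_\infty\to0$.*

*(ii) In terms of estimation moves,*
$$\limsup_{k\to\infty}\frac{\|\hat\mu_k-\mu\|_\infty}{\mathrm{opt}(E_k)}\le C\sqrt N.$$

*(iii) In terms of elapsed time,*
$$\limsup_{k\to\infty}\frac{\|\hat\mu_k-\mu\|_\infty}{\mathrm{opt}(\bar n_k)}\le C.$$

*(iv) If $F\ge p>0$, then $\limsup_k\|\hat\mu_k-\mu\|_\infty/\mathrm{opt}(Nk)\le C\sqrt{N/p}$.*

*The gated variant satisfies the same statements, with $C$ in place of $C\sqrt N$ in (ii).*

Part (ii) charges the team only for the samples that take a robot away from coverage. Part (iv) charges it for every sample. In both cases a pathwise error is bounded by an optimal expected error, with no logarithmic or iterated-logarithmic loss. This fails for a constant kernel with $F\equiv1$, by the law of the iterated logarithm, which is why constant kernels are excluded.

## 5. Distributed gossip algorithm

In the peer-to-peer architecture, robot $i$ holds its own data set $I_{i,k}$ and computes $\hat\mu_{i,k}$ and $V_{i,k}$ from it. It then executes steps 3 and 4 with $V_{i,k}$ in place of $V_k$.

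In the gossip algorithm of Todescato et al. (2017), robots share centroids but not samples. The locations visited by a robot then depend on measurements that it has not seen, so (1) need not describe its posterior. We do not analyze that algorithm. We consider the following variant *with forwarding*.

- Rounds are synchronous, and pairs of robots meet according to a deterministic schedule.
- At a meeting, the two robots exchange all the records they hold: locations, measurements and random draws.
- Every record reaches every robot within $d$ rounds, for a fixed $d$. Thus $I_{k-d}\subseteq I_{i,k}\subseteq I_k$, where $I_k$ denotes the pooled data.
- The regions are compact with union $\mathcal X$, and the region and coverage target of each robot are functions of its records. Pairwise partition updates as in Bullo et al. (2012) are allowed.

**Proposition 4 (Optimal convergence of gossip estimates).** *For the gossip algorithm with forwarding and any nondecreasing $F:(0,\lambda]\to(0,1]$, statements (i)–(iv) of Proposition 3 hold for each estimate $\hat\mu_{i,k}$. The constant is absolute, and in particular independent of $d$.*

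The condition $\sum_kF(\sigma^2/k)=\infty$, imposed in the original gossip analysis, is not needed for this variant.

## 6. Examples

**Proposition 5 (Explicit rates).** *Let $F(M)=(M/\lambda)^\alpha$ with $\alpha\ge0$, and let $\hat\mu_k$ be any of the estimates in Propositions 3 and 4.*

*(a) For a Matérn kernel of smoothness $\nu>0$, one has $\mathrm{opt}(n)\asymp n^{-\nu/(2\nu+2)}\sqrt{\log n}$. Almost surely,*
$$\|\hat\mu_k-\mu\|_\infty=O\Big(k^{-\frac{\nu}{2(\nu+1+\alpha\nu)}}\sqrt{\log k}\Big).$$

*(b) For $h(t)=\lambda e^{-t^2/(2\zeta^2)}$, one has $\mathrm{opt}(n)\asymp\log n/\sqrt{n\log\log n}$. Almost surely,*
$$\|\hat\mu_k-\mu\|_\infty=O\bigg(\Big(\frac{\log k}{\sqrt k\,\log\log k}\Big)^{\frac1{1+\alpha}}\sqrt{\log\log k}\bigg).$$

The Gaussian kernel also explains the factor $\sqrt N$. Take $F\equiv1$, assign all of $\mathcal X$ to one robot, and confine the others to a single point. By Propositions 2(a) and 5(b), the expected error is eventually at least $c\psi(k)\ge c'\sqrt N\,\mathrm{opt}(E_k)$, with $c'$ independent of $N$. So without gating, and with arbitrary regions, the expected error does lose this factor.

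## 7. Conclusions

Under the standing assumption, randomized maximum-variance exploration learns the field almost surely at the optimal uniform rate per estimation move, whatever coverage rule is used. The constants do not depend on the kernel, although the time after which the bounds apply does. When $F(M)\to0$ as $M\to0$, our rates in elapsed time are upper bounds only, since moving coverage targets may supply further information. It remains open whether the same guarantees hold for gossip without forwarding.

## Appendix

### A.1. Proof of Proposition 2

We write $\Phi,\Delta,R$ for the values at $n$, and we begin with three lemmas.

**Lemma A.1 (Growth of $\Delta$).** *One has $\Delta\to\infty$. For large $n$,*
$$\log(\lambda/\Phi)\le\Delta^2,\qquad \log\log n\le3\log\Delta,\qquad R\le\Delta^4.$$

*Proof.* Take a probability measure on $\mathcal X$, and let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of the associated integral operator with kernel $K$. Averaging $\operatorname{dist}(\varphi(x),U)^2$ gives $\delta_r\ge\sum_{j>r}\theta_j$. In particular, if some $q$ points have kernel matrix $\succeq gI$, then
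$$\delta_r\ge g(1-r/q).\tag{A.1}$$

Choose $0<\omega_1<\omega_2$ with $\rho(\omega_1\le\|\omega\|\le\omega_2)>0$, and a circle in $\mathcal X$ of radius $\beta\le1/\omega_2$. For the uniform measure on this circle, the eigenfunctions are the Fourier modes and the eigenvalues are $\int J_j(\beta\|\omega\|)^2\rho(d\omega)$, $j\in\mathbb Z$. The power series of $J_j$ gives $J_j(t)\ge(t/2)^j/(2\,j!)$ for $0\le t\le1$ and $j\ge1$. Using the modes $j=1,\dots,r+1$, we obtain
$$\log(\lambda/\delta_r)\le C'(r+2)\log(r+2).$$
By (4), $\log(\lambda/\Phi)\le C'(\Delta+2)\log(\Delta+2)$. Since $\Phi\to0$, this gives $\Delta\to\infty$ and the first inequality. The second follows from $n=\sigma^2\Delta/\Phi$.

For the third, let $q=\lfloor2\Delta\rfloor+1$ and suppose that $Rb\ge4q^3$. By minimality of $R$, the restriction of $\rho$ to $\{\|\omega\|\ge R\}$ has mass $m\ge4\Phi$. Place $q$ points with spacing $b/q$ on a diameter of $\mathcal X$. Since $|J_0(t)|\le t^{-1/2}$, the kernel matrix of the restricted measure has diagonal entries $m$ and off-diagonal entries of modulus at most $m/(2q)$. Hence the kernel matrix of $K$ is $\succeq(m/2)I\succeq2\Phi I$. By (A.1), $\delta_r>\Phi$ for all $r\le\Delta$, which contradicts (4). So $R<4(2\Delta+1)^3/b\le\Delta^4$ for large $n$. ∎

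The next lemma is the main use of rotation invariance. Its second step is the energy decrement argument familiar from weak regularity (Frieze & Kannan, 1999).

**Lemma A.2 (Entropy bound).** *Let $f=\varphi\,\mathbf 1_{\{\|\omega\|>R\}}$ for any $R\ge0$, and let $m=\rho(\|\omega\|>R)$. If an operator $B$ on $\mathcal H$ satisfies $\|B\|\le1$ and $\|B\|_{\rm HS}^2\le D$, where $D\ge2$, then*
$$w(Bf)\le C\sqrt{m\log D}.$$

*Proof.* The case $m=0$ is trivial, so rescale to $m=1$. Then $\langle f(x),f(x')\rangle=g(\|x-x'\|)$, where $g$ is a probability mixture of dilations of $J_0$.

*Step 1: $g$ has few oscillations.* We have $J_0'=-J_1$ and $|J_0(t)|,|J_1(t)|\le C(1+t)^{-1/2}$. Thus, for $0\le t<t'$,
$$|J_0(t')-J_0(t)|^3\le C(1+t)^{-3/2}\min(1,t'-t)\le C\int_t^{t'}(1+s)^{-3/2}ds.$$
So the cubed increments of $J_0$ along any increasing sequence sum to at most an absolute constant. By Jensen's inequality the same is true of $g$. Given $\eta\in(0,1]$, cut $[0,\infty)$ each time $g$ has changed by $\eta$ since the previous cut. This gives at most $C\eta^{-3}$ intervals $[t_l,t_{l+1})$, the last one unbounded, on each of which $g$ oscillates by at most $2\eta$.

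*Step 2: $Bf$ is close to a short sum of translates of $g$.* Fix $u\in(0,1]$ and put $B_0=B$. As long as some $x_j\in\mathcal X$ has $\|B_{j-1}f(x_j)\|>u$, define
$$v_j=B_{j-1}f(x_j),\qquad B_j=B_{j-1}\big(I-f(x_j)\otimes f(x_j)\big).$$
Each $B_j$ is a contraction, so $\|v_j\|\le1$. Also $\|B_j\|_{\rm HS}^2=\|B_{j-1}\|_{\rm HS}^2-\|v_j\|^2$, so the procedure stops after $q\le D/u^2$ steps. At that point, for all $x\in\mathcal X$,
$$Bf(x)=\sum_{j=1}^qv_j\,g(\|x-x_j\|)+B_qf(x),\qquad\|B_qf(x)\|\le u.$$

*Step 3: counting.* If $q=0$, one ball of radius $u$ covers $Bf(\mathcal X)$. Otherwise take $\eta=u/q$, and classify the points $x\in\mathcal X$ by the intervals that contain $\|x-x_1\|,\dots,\|x-x_q\|$. Two points of the same class have images within $2q\eta+2u=4u$ of each other.

The class of $x$ is determined by its membership in $L\le Cq\eta^{-3}\le CD^4u^{-11}$ open discs. The lifting $x\mapsto(x,\|x\|^2)$ turns discs into half-spaces of $\mathbb R^3$, so there are at most $C(L+1)^3$ classes. Therefore $\mathsf N(Bf,4u)\le(CD/u)^{33}$, and Dudley's bound concludes the proof. ∎

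For the third lemma, consider any designs $\emptyset=I_0\subseteq I_1\subseteq\cdots$ that grow by at most $N$ points per round. Call a point $z$ added to $I_t$ *useful* if $V_t(z)\ge M_t/2$. We apply the determinant argument of Srinivas et al. (2012), with the splitting of Vakili et al. (2021), separately at each dyadic level of the variance.

**Lemma A.3 (Counting useful points).**

*(i) For each $v>0$, the number of points $z$ added with $V_t(z)\ge v$ is bounded by a constant depending only on $K,\mathcal X,\sigma,N,v$.*

*(ii) If $n\ge n_1(K,\mathcal X,\sigma,N)$ and $I_k$ contains at least $n$ useful points, then $M_k\le80\Phi(n)$.*

*Proof.* Start from a design with operator $S$ and maximal variance at most $M$. Add points $z_1,\dots,z_m$, each having variance at least $v$ given that design and its predecessors. Let $U$ have dimension at most $r$, where $r\ge1$, and satisfy $\operatorname{dist}(\varphi(x),U)^2\le\delta$ on $\mathcal X$.

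Let $\Gamma$ be the Gram matrix of the vectors $S^{1/2}\varphi(z_j)$. Projecting onto $S^{1/2}U$ and its orthogonal complement gives $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_1,\Gamma_2\succeq0$ and
$$\operatorname{rank}\Gamma_1\le r,\qquad\operatorname{tr}\Gamma_1\le mM,\qquad\operatorname{tr}\Gamma_2\le m\delta.$$
Successive Schur complements bound $\log\det(I+\Gamma/\sigma^2)$ from below, and concavity bounds it from above. This yields
$$m\log\Big(1+\frac v{\sigma^2}\Big)\le r\log\Big(1+\frac{mM}{r\sigma^2}\Big)+\frac{m\delta}{\sigma^2}.\tag{A.2}$$

For (i), keep one such point from each round that has one. Discarding data only increases variances, so (A.2) applies with $M=\lambda$. Choosing $\delta\le\frac12\sigma^2\log(1+v/\sigma^2)$ bounds the number of these rounds.

For (ii), take $n$ so large that $\Phi<\lambda$. By (4), we may use $1\le r\le\Delta$ and $\delta=2\Phi$. Let $j\ge0$ be such that $\varepsilon=80\cdot2^j\Phi\le\sigma^2/(2N)$. Consider the $m$ useful points added in the rounds with $\varepsilon<M_t\le2\varepsilon$. By (2), the other points of the same round reduce their variances by a factor of at most $2$. So (A.2) applies, starting from the first such round, with $M=2\varepsilon$, $v=\varepsilon/4$ and $\delta\le\varepsilon/40$.

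Put $u=m\varepsilon/(r\sigma^2)$. Since $\log(1+\varepsilon/(4\sigma^2))\ge\frac{15}{64}\varepsilon/\sigma^2$, we get $u/5\le\log(1+2u)$, and hence $u<20$. Therefore $m\le2^{-j}n/4$. Summing over $j$, at most $n/2$ useful points are added while $80\Phi<M_t\le\sigma^2/(2N)$. By (i), for large $n$ fewer than $n/2$ are added while $M_t>\sigma^2/(2N)$. Since $M_t$ is nonincreasing, (ii) follows. ∎

**Proof of (a).** Let $S$ be the operator of the design $z_1,\dots,z_n$. Let $W_0$ be the span of the vectors $S^{1/2}\varphi(x)$ at the exactly observed points, and let $Q$ be the orthogonal projection onto $W_0^\perp$. The posterior expected error is $w(f)$, where $f=QS^{1/2}\varphi$.

*Step 1: the first term of $\psi$.* For a subspace $W$ with $\dim W\le\Delta/6$, put
$$\eta=\max_{x\in\mathcal X}\operatorname{dist}(S^{1/2}\varphi(x),W)^2.$$
We claim that $\eta\ge\Phi/8$. By (1),
$$I-S=\sigma^{-2}\sum_jS^{1/2}\varphi(z_j)\otimes S^{1/2}\varphi(z_j).$$
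Taking the trace separately on $W$ and $W^\perp$ gives $\operatorname{tr}(I-S)\le\dim W+n\eta/\sigma^2$.

Let $\Lambda$ be the span of the eigenvectors of $S$ with eigenvalue below $1/2$. Then $\dim\Lambda\le2\operatorname{tr}(I-S)$, and $S^{-1/2}$ has norm at most $\sqrt2$ on $\Lambda^\perp$. Hence every $\varphi(x)$ lies within $\sqrt{2\eta}$ of the subspace $\Lambda+S^{-1/2}W$, whose dimension is at most $\Delta/2+2n\eta/\sigma^2$. The definition of $\Phi$ now gives $\Phi\le\Phi/2+4\eta$, which proves the claim.

Start from $W=W_0$ and repeatedly adjoin the vector $S^{1/2}\varphi(x)$ farthest from the current subspace. The claim produces $\lfloor\Delta/12\rfloor+1$ points whose images under $f$ are at mutual distances at least $\sqrt{\Phi/8}$. By Sudakov's bound, for large $n$,
$$w(f)\ge c\sqrt{\Phi\log(2+\Delta)}.\tag{A.3}$$

*Step 2: the second term of $\psi$.* Put $\varphi^-=\varphi-\varphi^+$. Write $\mu=\mu^-+\mu^+$, where the two fields are independent and have feature maps $\varphi^-$ and $\varphi^+$. Revealing $\mu^-$ in addition to the data can only decrease the posterior covariance. That covariance becomes $\langle\varphi^+(x),T\varphi^+(x')\rangle$ with $T=S_+^{1/2}Q_+S_+^{1/2}$, where $S_+$ and $Q_+$ are built from $\varphi^+$ as $S$ and $Q$ are built from $\varphi$. Thus $w(T^{1/2}\varphi^+)\le w(f)$.

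We have $0\preceq T\preceq I$. Since $\|\varphi^+\|^2\le4\Phi$,
$$\operatorname{tr}(I-T)\le4n\Phi/\sigma^2+\Delta/12\le5\Delta.$$
In law, $\mu^+$ is the sum of independent fields with feature maps $T^{1/2}\varphi^+$ and $(I-T)^{1/2}\varphi^+$. Lemma A.2 with $B=(I-T)^{1/2}$ therefore gives
$$w(\varphi^+)\le w(f)+C\sqrt{\Phi\log(5\Delta)}.$$
Together with (A.3), this proves $\psi(n)\le Cw(f)$.

**Proof of (b).** Put $v=\sqrt{a\Phi}$ and $f^-=S^{1/2}\varphi^-$. Then $\|f^-\|\le3v$ on $\mathcal X$, and
$$w(S^{1/2}\varphi)\le w(f^-)+w(\varphi^+).$$
To bound $w(f^-)$, let $m=\lceil e^2Rb+\log(\lambda/\Phi)\rceil$ and consider the $\mathcal H$-valued polynomial
$$p(x)=\mathbf 1_{\{\|\omega\|\le R\}}\sum_{j=0}^m\frac{(\mathrm i\langle\omega,x\rangle)^j}{j!}.\tag{A.4}$$
We have $(Rb)^m/m!\le e^{-m}\le\Phi/\lambda$. By Taylor's formula, on $\mathcal X$ the difference $\varphi^--p$ has norm at most $\sqrt\Phi$ and Lipschitz constant at most $R\sqrt\Phi$. In particular $\|S^{1/2}p\|\le4v$ on $\mathcal X$.

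Wilhelmsen (1974) proved that a real polynomial $g$ of degree at most $m$ satisfies $\|\nabla g\|\le4m^2\|g\|_\infty/\operatorname{width}(\mathcal X)$ on $\mathcal X$, where the width is the minimal one. Apply this to $\langle y,S^{1/2}p\rangle$ for all unit vectors $y$. It follows that $f^-$ has Lipschitz constant at most $(16m^2/\operatorname{width}(\mathcal X)+R)v$.

By Lemma A.1, for large $n$ we have $m\le\Delta^5$, so this constant is at most $\Delta^{11}v$. Hence $\mathsf N(f^-,uv)\le(\Delta^{12}/u)^2$ for $0<u\le3$, and Dudley's bound gives $w(f^-)\le Cv\sqrt{\log\Delta}$. The threshold on $n$ depends neither on $a$ nor on the design.

**Proof of (c).** The lower bound follows from (a) and (3). For the upper bound, choose $n$ points one at a time at maximizers of the variance. Then apply Lemma A.3(ii) with $N=1$, and (b) with $a=80$. ∎

### A.2. Proof of Proposition 3

We first turn Proposition 2 into a pathwise statement. The use of the posterior mean as a martingale follows Bect et al. (2019).

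**Lemma A.4 (Pathwise bound).** *Let $(\mathcal F_k)$ be a filtration such that, given $\mathcal F_k$, the field has the Gaussian posterior of a finite design, with mean $\hat\mu_k$ and maximal variance $M_k$. Fix $a\ge1$. Almost surely, for all sufficiently large $n$ and simultaneously for all $k$,*
$$M_k\le a\Phi(n)\quad\Longrightarrow\quad\|\hat\mu_k-\mu\|_\infty\le C\sqrt a\,\mathrm{opt}(n).$$

*Proof.* Let $v_j=a\Phi(2^j)$, and let $\tau_j$ be the first $k$ with $M_k\le v_j$. We work on $\{\tau_j<\infty\}$. Given $\mathcal F_{\tau_j}$, the field $G=\mu-\hat\mu_{\tau_j}$ is centered Gaussian with variance at most $v_j$. Put
$$w_j=\mathbb E[\|G\|_\infty\mid\mathcal F_{\tau_j}],\qquad Z=(\|G\|_\infty-w_j)_+,\qquad Y=e^{Z^2/(4v_j)}.$$
Integrating the concentration inequality gives $\mathbb E[Y\mid\mathcal F_{\tau_j}]\le2$. By the inequalities of Markov and Doob, outside an event of probability at most $4/j^2$ we have $Y\le j^2$ and $\mathbb E[Y\mid\mathcal F_k]\le j^2$ for all $k\ge\tau_j$.

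For such $k$, we have $\mu-\hat\mu_k=G-\mathbb E[G\mid\mathcal F_k]$. Outside the exceptional event, Jensen's inequality then gives
$$\|\mu-\hat\mu_k\|_\infty\le2w_j+Z+\mathbb E[Z\mid\mathcal F_k]\le2w_j+2\sqrt{8v_j\log j}.\tag{A.5}$$
By the Borel–Cantelli lemma, almost surely (A.5) holds for all large $j$ and all $k\ge\tau_j$.

Now let $2^j\le n<2^{j+1}$ and $M_k\le a\Phi(n)$. Then $k\ge\tau_j$ and $v_j\le2a\Phi(n)$. Proposition 2(b) gives $w_j\le C\sqrt a\,\psi(n)$, and Lemma A.1 gives $\log j\le4\log\Delta(n)$. So the right side of (A.5) is at most $C\sqrt a\,\psi(n)$, and Proposition 2(c) concludes the proof. ∎

We also use Lévy's conditional Borel–Cantelli lemma (Williams, 1991, §12.15). For adapted events, almost surely the following holds. If the conditional probabilities have a finite sum, finitely many of the events occur. Otherwise the number of occurrences is asymptotic to the partial sum.

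In each round, call *leader* the first robot with $M_{i,k}=M_k$. Its estimation moves add useful points. Let $L_k$ be the number of these moves before round $k$, and put $A_k=\sum_{t=1}^{k-1}F(M_t)$. The leader makes an estimation move with probability $F(M_t)$, and no robot does so with larger probability. Hence, almost surely, one of two cases occurs.

- If $A_\infty<\infty$, then $E_k$ is bounded. Moreover $M_k\to0$, since $F$ is positive and nondecreasing.
- If $A_\infty=\infty$, then $L_k/A_k\to1$, and $L_k\le E_k\le2NL_k$ for large $k$. Lemma A.3(ii) gives $M_k\le80\Phi(L_k)\to0$.

*(i)* In both cases, for each fixed $n$ we eventually have $M_k\le\Phi(n)$. Apply Lemma A.4 and let $n\to\infty$.

*(ii)* If $E_k$ is bounded, the ratio tends to zero by (i). Otherwise we are in the second case. Since $n\Phi(n)$ is nondecreasing, for large $k$
$$M_k\le80\Phi(L_k)\le160N\,\Phi(E_k),$$
and Lemma A.4 applies with $a=160N$. In the gated variant every estimation move is useful, so $M_k\le80\Phi(E_k)$ and we may take $a=80$.

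*(iii)* We claim that $M_k\le160\Phi(\bar n_k)$ for large $k$. If $M_k>\Phi(\bar n_k)$, then monotonicity gives
$$A_k\ge(k-1)F(\Phi(\bar n_k))\ge\bar n_k-1.$$
If this happens infinitely often, then $A_\infty=\infty$, and $L_k\ge\lceil\bar n_k/2\rceil$ for all large such $k$. Hence $M_k\le80\Phi(\lceil\bar n_k/2\rceil)\le160\Phi(\bar n_k)$. This proves the claim, and Lemma A.4 applies with $a=160$.

*(iv)* Here $\bar n_k\ge\lfloor pk\rfloor$. The claim in (iii) gives $M_k\le320(N/p)\Phi(Nk)$ for large $k$, and Lemma A.4 applies once more.

Gating never affects the leader, so (i), (iii) and (iv) also hold for the gated variant. ∎

### A.3. Proof of Proposition 4

The indices of the records held by robot $i$ at round $k$ form a deterministic set. Whenever the robot holds a measurement, it also holds all the records used to choose its location. Listed chronologically, its data therefore form a sequential design. So Lemma A.4 applies to the filtration generated by its records.

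Let $V_k$ and $M_k$ refer to the pooled data, with $I_t=\emptyset$ for $t\le0$. By (2),
$$V_k\le V_{i,k}\le V_{k-d}\le\kappa_kV_k,\qquad\kappa_k=1+NdM_{k-d}/\sigma^2.$$
Let the leader now be the first robot maximizing $M_{i,k}=\max_{P_{i,k}}V_{i,k}$, and denote this maximum by $\bar M_k$. Since the regions cover $\mathcal X$, we have $\bar M_k\ge M_k$. The leader's estimation target $z$ thus satisfies $V_k(z)\ge M_k/\kappa_k$. Put $A_k=\sum_{t=1}^{k-1}F(\bar M_t)$.

Suppose that $M_k$ decreases to a limit $M_\infty>0$. Then $A_\infty=\infty$, so almost surely infinitely many points are added with variance at least $M_\infty/(1+Nd\lambda/\sigma^2)$. This contradicts Lemma A.3(i). Hence $M_k\to0$ almost surely, and eventually $\kappa_k\le2$.

From then on, the leader's estimation moves are useful and $\max_{\mathcal X}V_{i,k}\le2M_k$. Let $L_k$ count the useful estimation moves of leaders. The two cases of Appendix A.2 hold as before, and $A_k\ge(k-1)F(M_k)$. We therefore obtain the same bounds on $M_k$. Applying Lemma A.4 to each robot, with $a$ doubled, finishes the proof. ∎

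### A.4. Proof of Proposition 5

**(a)** The spectral density is $\asymp(1+\|\omega\|)^{-2\nu-2}$. For any $R\ge1$, take (A.4) with $m=\lceil e^2Rb\rceil$. Its values lie in a subspace of dimension at most $(m+1)^2$, and $\|\varphi-p\|\le C'R^{-\nu}+\sqrt\lambda\,e^{-m}$ on $\mathcal X$. Hence $\delta_r\lesssim r^{-\nu}$.

Conversely, take a square grid in $\mathcal X$ with at least $2r$ points and spacing $t\asymp r^{-1/2}$. Restricting the spectral integral to $[-\pi/t,\pi/t]^2$ and using Parseval's identity shows that its kernel matrix is $\succeq c't^{2\nu}I$. By (A.1), $\delta_r\asymp r^{-\nu}$. Thus
$$\Phi\asymp n^{-\nu/(\nu+1)},\qquad\log\Delta\asymp\log n.$$
Finally, $\|\varphi^+\|\le2\sqrt\Phi$ and $\|\varphi^+(x)-\varphi^+(x')\|^2\le C'\|x-x'\|^{\min(\nu,1)}$. Dudley's bound gives $w(\varphi^+)\lesssim\sqrt{\Phi\log n}$, so $\psi(n)\asymp\sqrt{\Phi\log n}$.

**(b)** Here $\int\|\omega\|^{2j}\rho(d\omega)=\lambda(2/\zeta^2)^jj!$. Expanding $\varphi$ to degree $m$, without a frequency cutoff, gives
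$$\delta_{(m+1)^2}\le\lambda\,(2b^2/\zeta^2)^{m+1}/(m+1)!.$$

For the lower bound, take an equispaced $m\times m$ grid in a fixed square inside $\mathcal X$. In one coordinate,
$$e^{-(s-t)^2/(2\zeta^2)}=e^{-s^2/(2\zeta^2)}e^{-t^2/(2\zeta^2)}\sum_{j\ge0}\frac{(st)^j}{\zeta^{2j}j!}.$$
Each term is positive semidefinite, so we may keep only those with $j<m$. By Lagrange's formula, the inverse Vandermonde matrix of the nodes has norm at most $C'^m$. The one-dimensional kernel matrix is therefore $\succeq(c'^m/m!)I$. The planar kernel matrix is $\lambda$ times its Kronecker square, so (A.1) gives $\delta_r\ge\frac\lambda2(c'^m/m!)^2$ for $r\le m^2/2$.

Thus $\log(1/\delta_r)\asymp\sqrt r\log r$ for large $r$, and
$$\Delta=\min_r\big(r+n\delta_r/\sigma^2\big)\asymp(\log n/\log\log n)^2.$$
Moreover, $\int_{\|\omega\|>R}\|\omega\|^2\rho(d\omega)\le4(R^2+2/\zeta^2)\Phi$. By Lemma A.1, $\varphi^+$ has Lipschitz constant $\lesssim\Delta^4\sqrt\Phi$. Dudley's bound gives $w(\varphi^+)\lesssim\sqrt{\Phi\log\Delta}$, so $\psi(n)\asymp\sqrt{\Phi\log\log n}$.

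In both cases, Proposition 2(c) gives the stated order of $\mathrm{opt}(n)$. Solving $n\asymp k\,\Phi(n)^\alpha$ gives, respectively,
$$\bar n_k\asymp k^{\frac{\nu+1}{\nu+1+\alpha\nu}}\qquad\text{and}\qquad\bar n_k\asymp k^{\frac1{1+\alpha}}\Big(\frac{\log k}{\log\log k}\Big)^{\frac{2\alpha}{1+\alpha}}.$$
The almost sure rates follow from statement (iii) of Propositions 3 and 4. ∎
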